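# Depth-Independent Activation Compression for Pipelined Residual Networks via Recursive Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the error of a pipelined residual network depends on the number and placement of its compressed links. We consider stable networks in which any run of layers covering a fraction $\ell$ of the depth has a summed update of norm and Lipschitz constant at most $\ell^\alpha$. Nodes know only their own layers and the results of a limited calibration. The activation dimension is at least polylogarithmic in the depth and the inverse error.

For every $\alpha\in(1/2,1]$, we determine the least worst-case mean-square error of any randomized compression scheme, up to a factor depending only on $\alpha$. The result covers all cut positions and all per-link bit widths. With $L$ layers and $b$ bits per coordinate after each, the error is
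$$\Theta\big(\min\{L\,4^{-b},\ 2^{-(2-1/\alpha)b}\}\big).$$
A fixed bit width therefore serves any number of stages. Rounding at every hop fails to achieve this when $\alpha<1$. Our scheme instead tracks each coordinate on a random, recursively thinned set of layers. The threshold is sharp: for $\alpha\le1/2$, the bit width must grow logarithmically with the depth.

## 1 Introduction

Pipelining a model over $L$ edge devices can multiply its throughput by $L$, provided that the links keep up. Gholami et al. [1] achieve this by compressing the activations on every hop. They take a compressor as given, measure its *accuracy-compression function*, and optimize the per-hop rates.

Every new stage, however, adds another lossy link. In their experiments, Gemma 2B under the strongest top-$k$ setting has utility 0.802 with four stages and 0.444 with seven [1, Table 4]. This raises a question that comes before rate selection: *must accuracy collapse as one model is cut into more stages, or is this an artifact of the compressor?*

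We answer it for residual networks, using the worst-case mean-square error of the output as the measure of accuracy. The answer depends on an exponent $\alpha$ that describes how regular the network is in depth. The value $\alpha=1$ corresponds to a discretized differential equation, and $\alpha=1/2$ to updates that add up like a random walk. Under the stability, width and locality conditions of Section 3.1, we make the following contributions:

- For $\alpha\in(1/2,1]$, we determine the best accuracy-compression function over all schemes, up to a constant factor in the error. It is the value of an interval packing problem: links that are close together in depth are charged only once.
- We give a scheme that attains it. Its error is bounded independently of $L$, although for $\alpha<1$ the activations may travel a total distance of $L^{1-\alpha}$.
- We prove the matching converse. It holds even for schemes calibrated on exponentially many evaluations of the model.
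- For $\alpha\le1/2$, we show that every scheme has constant error when each hop carries at most $\frac14\log L$ bits per coordinate.
- For $\alpha>1/2$, we show that the optimal error is within a constant factor of an explicit convex function of the rates. This function can be used directly in the multi-task program of [1].

Section 2 discusses earlier work. Section 3 presents the model, the scheme and the bounds. Section 4 compares them with standard compressors, and Section 5 concludes. Proofs are in the appendices.

## 2 Related Work

**Activation Compression.** The framework of [1] allocates bandwidth for a given concave accuracy function. Ramasinghe et al. [2] show that compression errors can grow exponentially along a pipeline, and constrain the model to avoid this. Soltanalian [3] and Patel and Soltanalian [4] bound the error of rounding the whole residual state by a term linear in depth, and remove this factor by error feedback. Xie et al. [5] obtain depth-independent bounds through error compensation in tensor parallelism. In a pipeline, the feedback register would itself have to cross the link, and we charge for every bit that does.

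**Computation over Line Networks.** Cuff et al. [6] study lossy computation over two hops. Yang et al. [7] show that distortion accumulates when Gaussian vectors are summed along a tree, and we reuse their orthogonal decomposition. Their bounds meet as the distortion vanishes in a fixed network. Their converse has a correction proportional to the accumulated distortion divided by one node's variance, which is large in our regime. Related memory lower bounds are known for the coin problem [8].

**Residual Networks at Large Depth.** Smooth and diffusive depth scalings, and the range between them, are studied in [9, 10]. Our stability estimates follow the method of Young and Davie [11, 12], which Bayer et al. [13] applied to residual networks.

**Randomized Summation.** When the updates have bounded total size, as for $\alpha=1$, randomized counters and stochastic rounding are known to avoid stagnation [14, 15]. Our scheme for rougher networks combines multiplicative cascades [16], unbiased multilevel sampling [17], and the use of geometrically shrinking levels to save a logarithmic factor in memory [18]. To our knowledge, neither the depth-independent bound for $\alpha<1$ nor the matching converse has appeared before.

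## 3 Methodology

### 3.1 System Model

**Residual Pipeline.** Activations lie in $\mathbb R^d$, with the normalized norm $\|x\|^2=\frac1d\sum_kx_k^2$. We write $\log$ for $\log_2$. A model with $L\ge2$ layers maps an input with $\|x_0\|\le1$ to $x_L$ through
$$x_i=x_{i-1}+f_i(x_{i-1}),\qquad i=1,\dots,L.$$
Node $i$ holds layer $i$. Hop $i$ joins node $i$ to node $i+1$, and carries at most $b_id$ bits per input. For FP32 activations, $b_i=32\eta_i$ in the notation of [1].

We set $b_i=\infty$ when layers $i$ and $i+1$ share a device, so every partition into stages is covered. We assume that $b_{\min}=\min_ib_i$ is finite. For $s<t$, let
$$F_{s,t}=\sum_{s<i\le t}f_i,\qquad \ell_{s,t}=(t-s)/L.$$
Unless stated otherwise, $c,C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are positive and depend only on $\alpha$.

**Assumption 1 (Regularity in Depth):** For all $s<t$, the map $F_{s,t}$ is $\ell_{s,t}^\alpha$-Lipschitz and satisfies $\|F_{s,t}(x)\|\le\ell_{s,t}^\alpha$ for all $x$.

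**Assumption 2 (Stability):** At least one of the following holds.

- (a) Every $F_{s,t}$ has an $\ell_{s,t}^\alpha$-Lipschitz derivative, in operator norm.
- (b) Every map $x\mapsto x+f_i(x)$ is $(1+1/L)$-Lipschitz.

For $\alpha=1$, condition (b) follows from Assumption 1, so nonsmooth layers are allowed.

**Assumption 3 (Width):** $d/\log(2d)\ge C(\log L+b_{\min})$ for a sufficiently large $C$.

**Codes.** A code handles each input separately. Node $i$ computes its message from $f_i$ and the incoming message, or from $f_1$ and $x_0$ if $i=1$. Node $L$ outputs $\hat x$. Nodes know the rates $\mathbf b$, have unlimited computing power, and may share randomness.

We also allow *calibration*. Before the input arrives, a procedure may adaptively evaluate layers at up to $\frac12e^{d/8}$ points in total, and give the results to all nodes. Some limit on knowledge is necessary: a first node that held the whole model could compute $x_L$ by itself.

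**Overall Objective.** We seek the best accuracy-compression function that any code can offer.

**Problem 1 (Optimal Distortion).** Determine
$$D^*(\mathbf b)=\inf_{\text{codes}}\ \sup_{f,\,x_0}\ \mathbb E\|\hat x-x_L\|^2,$$
where the supremum is over models satisfying Assumptions 1 and 2 and inputs with $\|x_0\|\le1$.

To state the solution, let $p_i=i/L$ and $r_i=2^{-b_i/\alpha}$. Thus $r_i$ is the depth over which the activations can move by one quantization step $2^{-b_i}$. Let $B_i$ be the open interval of length $r_i$ centered at $p_i$, and define
$$\mathcal P(\mathbf b)=\max\Big\{\sum_{i\in S}4^{-b_i}:\ \text{the intervals }B_i,\ i\in S,\text{ are pairwise disjoint}\Big\}.$$
For $\alpha\in(1/2,1]$ we have $4^{-b_i}=r_i^{2\alpha}\le r_i$, and hence $4^{-b_{\min}}\le\mathcal P\le2$.

### 3.2 Depth-Independent Design

Let $\alpha\in(1/2,1]$. We write $\mathrm{Rd}_\delta$ for independent, unbiased rounding of each coordinate to one of its two neighbors in $\delta\mathbb Z$. It adds variance at most $\delta^2/4$ per coordinate.

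The scheme has two ingredients. First, over a short block of layers it *freezes* the state: all layers are evaluated at one rounded vector $a$, called the *anchor*. Second, it estimates the sum of their updates using $O(1)$ additional bits per coordinate, however many layers the block has.

A *dyadic block* is a set of layers $J=(q2^m,(q+1)2^m]$ with integers $q,m\ge0$. Its length is $|J|=2^m/L$. We set $f_i=0$ for $i>L$ and write $F_J=\sum_{i\in J}f_i$. Let
$$\phi=2^{1/2-\alpha}<1,$$
and let $\xi_{k,J}$ be independent Bernoulli$(\phi)$ coins, one for each coordinate and block. For a single layer $J=\{i\}$, define $X_k(J)=\mathrm{Rd}_{|J|^\alpha}(f_i(a)_k)$. For a block $J$ with halves $J',J''$, define
$$X_k(J)=\mathrm{Rd}_{|J|^\alpha}\Big(\frac{\xi_{k,J'}X_k(J')+\xi_{k,J''}X_k(J'')}{\phi}\Big).\tag{1}$$

Anything below a zero coin can be ignored. A coordinate therefore needs a register at the $j$-th level below the top of a block with probability at most $\phi^j$, and the memory is summable over levels. The variance is also summable, because $2^{1-2\alpha}/\phi<1$. A value of $\phi$ with both properties exists exactly when $\alpha>1/2$.

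**Algorithm 1 (Freeze and Subsample).** The constants $\kappa$ and $R$ are fixed in App. A.

1. If $b_{\min}<\kappa+1$, output $0$. Otherwise set $\delta_i=2^{\kappa-b_i}$.
2. **Blocks.** For each hop with $\delta_i>L^{-\alpha}$, take the smallest dyadic block $I$ that contains layer $i$ and has $|I|^\alpha\ge\delta_i$. Call the maximal blocks among these *frozen*. They are disjoint.
3. **Outside frozen blocks.** Node $i$ applies its layer and sends $\mathrm{Rd}_{\delta_i}$ of the result. There is no rounding if $b_i=\infty$.
4. **Inside a frozen block $I$.** The first node rounds the state with step $|I|^\alpha$ to obtain the anchor $a$. Each node forwards $a$ and the registers needed to evaluate (1). After the block, the state is $a+X(I)$.
5. **Abort.** If an anchor or a vector rounded in step 3 has norm above $R$, or the registers exceed their budget, forward an abort flag and output $0$.

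**Theorem 1 (Achievability).** *Let $\alpha\in(1/2,1]$. Under Assumptions 1–3, Algorithm 1 respects every bit budget and satisfies $\mathbb E\|\hat x-x_L\|^2\le C\,\mathcal P(\mathbf b)$. It evaluates each layer at most once, and uses neither calibration nor shared randomness.*

The proof is in App. A.

### 3.3 Fundamental Limits

No code improves on Algorithm 1 by more than a constant factor.

**Theorem 2 (Converse).** *Let $\alpha\in(1/2,1]$. Under Assumption 3, $D^*(\mathbf b)\ge c\,\mathcal P(\mathbf b)$. Hence $D^*(\mathbf b)=\Theta(\mathcal P(\mathbf b))$.*

The proof is in App. B. It first bounds how much rate a code can save on later hops by accepting an error on an earlier one. It then selects an irregularly spaced set of hops on which these savings have a bounded sum.

**Corollary 1 (Equal Rates).** *Let $\alpha\in(1/2,1]$ and $b_i=b$ for all $i$. Under Assumption 3,*
$$D^*=\Theta\big(\min\{L\,4^{-b},\ 2^{-(2-1/\alpha)b}\}\big).$$

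Thus, for sufficiently wide activations, the bit width needed for distortion $D\le1$ is
$$b=\min\Big\{\frac12\log\frac LD,\ \frac{\alpha}{2\alpha-1}\log\frac1D\Big\}\pm O(1).$$
The second term diverges as $\alpha$ decreases to $1/2$. At that point, depth independence is lost.

**Theorem 3 (Collapse).** *There are absolute constants $c,C>0$ with the following property. If $0<\alpha\le1/2$, $d\ge C\log L$, and $b_i\le\frac14\log L$ for all $i$, then $D^*(\mathbf b)\ge c$.*

This proof is also in App. B. For codes without calibration, Theorems 2 and 3 already hold when every layer adds a constant vector. The collapse is therefore not caused by amplification of errors.

### 3.4 Accuracy-Compression Function

The multi-task program of [1] requires a concave, nondecreasing accuracy function. The optimal distortion supplies one, up to a constant factor. Define
$$\Psi(\mathbf b)=\int_{\mathbb R}\max_i\big(r_i^{2\alpha-1}-|t-p_i|^{2\alpha-1}\big)_+\,dt.$$

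**Corollary 2 (Reduction to Convex Optimization).** *For $\alpha\in(1/2,1]$, the function $\Psi$ is convex and nonincreasing in the finite rates, and $(1-2^{1-2\alpha})\mathcal P\le\Psi\le4\mathcal P$.*

Both corollaries are proved in App. C. Suppose that each task $k$ has an exponent above $1/2$ and satisfies Assumption 3 throughout its range of rates. Taking $A_k=8-\Psi_k$ in [1, Theorem 2] then gives a convex program. Its solution minimizes the weighted distortion $\sum_kw_kD_k^*$ up to a factor that depends only on the exponents.

## 4 Evaluation

Our evaluation is analytical. We report no experiments.

**Standard Compressors.** The table considers three schemes that requantize the state at every hop with step $\delta$, without clipping. Each example has $x_0=0$ and satisfies Assumptions 1 and 2. We write $\mathbf 1$ for the all-ones vector.

| Scheme | Layers | Distortion |
|---|---|---|
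| Nearest point of a fixed grid, $\delta>2/L$ | $f_i=\mathbf 1/L$ | $(1-1/L)^2$ |
| Independent subtractive dither | $f_i=0$ | $(L-1)\delta^2/12$ |
| Stochastic rounding on a fixed grid, $\delta\ge2L^{-\alpha}$ | $f_i=(-1)^iL^{-\alpha}\mathbf 1$ | at least $(L-1)L^{-\alpha}\delta/2$ |

In the first row, every hop sends zero. In the second, independent uniform errors add up. In the third, each hop adds variance $L^{-\alpha}(\delta-L^{-\alpha})$.

For $1/2<\alpha<1$, all three schemes thus have constant or unbounded error as $L$ grows. Under Assumption 3, the error of Algorithm 1 remains $O(2^{-(2-1/\alpha)b})$.

**The Price of Depth.** A single cut needs about $\frac12\log(1/D)$ bits per coordinate. Unlimited splitting multiplies this leading term by $2\alpha/(2\alpha-1)$. The factor is 2 for $\alpha=1$, 3 for $\alpha=3/4$, and 4 for $\alpha=2/3$.

**Heterogeneous Links.** When the intervals $B_i$ are disjoint, the optimal distortion is of order $\sum_i4^{-b_i}$, and the hops contribute additively. When they overlap, a slow link hides its neighbors. Cuts of equal or higher rate within depth $r_i$ of hop $i$ together cost only $O(4^{-b_i})$, however many there are.

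## 5 Conclusion

For wide, stable residual networks whose nodes know only their own layers, a fixed bit width supports an arbitrarily long pipeline exactly when the regularity exponent exceeds $1/2$. Above this threshold, we determined the optimal worst-case distortion for every rate vector, up to a constant factor.

The guarantees concern mean-square output error rather than task accuracy. Our constants are large, and they deteriorate as $\alpha$ approaches $1/2$. We do not claim a gain at the few stages used in [1]. Natural next steps are to measure $\alpha$ in trained models and to determine what deterministic codes can achieve.

## A Proof of Theorem 1

### Part A: Sensitivity of the Network

We begin with Young's inequality [11].

**Lemma 1.** *Let $G_{s,t}$, for integers $s<t$ in an interval, be vectors in a normed space. Let $w(s,t)\ge0$ be additive over adjacent intervals, and let $\theta>1$. Suppose that $\|G_{s,t}-G_{s,u}-G_{u,t}\|\le Kw(s,t)^\theta$ for all $s<u<t$. Then*
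$$\Big\|\sum_{s<i\le t}G_{i-1,i}-G_{s,t}\Big\|\le C_\theta Kw(s,t)^\theta,\qquad C_\theta=\sum_{n\ge1}(2/n)^\theta.$$

*Proof.* A partition of $[s,t]$ with $n$ interior points has a point whose two neighbors $s',t'$ satisfy $w(s',t')\le2w(s,t)/n$. Removing this point changes the sum of $G$ over the partition by at most $K(2w(s,t)/n)^\theta$. Start from the finest partition and remove all interior points in this way. ∎

For any $\tau>0$, an interval of layers splits into $O(1+1/\tau)$ *windows*, each of which is a single layer or has length at most $\tau$. Let $\Phi_{s,t}$ be the exact map computed by layers $s+1,\dots,t$.

**Lemma 2.** *There is a constant $C_1$ such that, for all $x$ and $s<t$,*
$$\|\Phi_{s,t}(x)-x\|\le C_1\ell_{s,t}^\alpha,\qquad\|\Phi_{s,t}(x)-x-F_{s,t}(x)\|\le C_1\ell_{s,t}^{2\alpha}.$$

*Proof.* Follow an exact trajectory $(x_i)$ over an interval. Let $K$ be the maximum of $\|x_t-x_s\|/\ell_{s,t}^\alpha$ on that interval, and put $G_{s,t}=F_{s,t}(x_s)$. Then
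$$\|G_{s,t}-G_{s,u}-G_{u,t}\|=\|F_{u,t}(x_s)-F_{u,t}(x_u)\|\le K\ell_{s,t}^{2\alpha}.$$
Lemma 1 gives
$$\|x_t-x_s-F_{s,t}(x_s)\|\le C_{2\alpha}K\ell_{s,t}^{2\alpha}.\tag{2}$$
On an interval of length at most $\tau$, this implies $K\le1+C_{2\alpha}K\tau^\alpha$. So $K\le2$ for a small constant $\tau$. On a single layer, $K\le1$. Splitting into windows proves the first claim, and (2) then proves the second. ∎

**Lemma 3.** *Let $y_0=x_0+\zeta_0+\beta_0$ and $y_i=y_{i-1}+f_i(y_{i-1})+\zeta_i+\beta_i$ be adapted to a filtration in which the $\zeta_i$ are martingale differences. Suppose that $\mathbb E\|\zeta_i\|^2\le\omega_i$ and $\|\beta_i\|\le\omega_i$, for deterministic $\omega_i$ with sum $\Omega>0$. Then*
$$(\mathbb E\|y_L-x_L\|^2)^{1/2}\le C(\sqrt\Omega+\Omega).$$

*Proof.* Write $e_i=y_i-x_i$, $|e|=(\mathbb E\|e\|^2)^{1/2}$ and $\bar\Omega=\sqrt\Omega+\Omega$.

Under Assumption 2(b), orthogonality gives
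$$|e_i|\le\big((1+1/L)^2|e_{i-1}|^2+\omega_i\big)^{1/2}+\omega_i.$$
By induction, $|e_i|\le(1+1/L)^i(\sqrt{\Omega_i}+\Omega_i)$, where $\Omega_i=\sum_{j\le i}\omega_j$. This proves the claim.

Under Assumption 2(a), define
$$G_{s,t}=F_{s,t}(y_s)-F_{s,t}(x_s),\qquad w(s,t)=\ell_{s,t}+\sum_{s<i\le t}\omega_i/\Omega\ \le2.$$
Then
$$e_t-e_s=\sum_{s<i\le t}G_{i-1,i}+\sum_{s<i\le t}(\zeta_i+\beta_i),$$
and the last sum has norm $|\cdot|$ at most $2\bar\Omega\sqrt{w(s,t)}$.

Fix a window $[s_0,t_0]$ of length at most $\tau\le1$. On it, let $K=\max|e_t-e_s|/\sqrt{w(s,t)}$ and $E=\max|e_s|$. Then $E\le|e_{s_0}|+2K$.

For $s<u<t$, add and subtract $F_{u,t}(x_u+e_s)$. The Lipschitz bounds on $F_{u,t}$ and on its derivative give
$$\|G_{s,t}-G_{s,u}-G_{u,t}\|\le\ell_{u,t}^\alpha\big(\|e_u-e_s\|+\|x_u-x_s\|\,\|e_s\|\big).$$
Put $\gamma=(\alpha-1/2)/2>0$. By Lemma 2 and $\ell\le w$,
$$|G_{s,t}-G_{s,u}-G_{u,t}|\le C(K+E)\,\tau^\gamma\,w(s,t)^{1+\gamma}.$$
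Also $|G_{s,t}|\le E\tau^\gamma\sqrt{w(s,t)}$. Applying Lemma 1 in the norm $|\cdot|$, we obtain
$$K\le C\tau^\gamma(K+E)+2\bar\Omega.$$
Choose $\tau$ so that $C\tau^\gamma\le1/6$. Then $K\le|e_{s_0}|+4\bar\Omega$, and hence $|e_{t_0}|\le3|e_{s_0}|+8\bar\Omega$. The last inequality also holds across a single layer. Since $|e_0|\le\bar\Omega$, iterating over a constant number of windows completes the proof. ∎

### Part B: The Block Estimate

Fix a frozen block $I=(s,t]$ and condition on its anchor $a$. Let $\Gamma=2/(1-\phi)$. We claim that every dyadic $J\subseteq I$ satisfies
$$\mathbb EX(J)=F_J(a),\qquad\mathbb E\|X(J)\|^2\le\Gamma|J|^{2\alpha}.\tag{3}$$
Both statements are clear for a single layer, and (1) preserves unbiasedness. Each of the two independent terms $\xi X/\phi$ in (1) has variance at most $\mathbb EX^2/\phi$. By induction and the identity $2^{1-2\alpha}=\phi^2$,
$$\mathbb E\|X(J)\|^2\le|J|^{2\alpha}+\tfrac14|J|^{2\alpha}+\tfrac2\phi\,\Gamma\big(|J|/2\big)^{2\alpha}=\big(\tfrac54+\phi\Gamma\big)|J|^{2\alpha}\le\Gamma|J|^{2\alpha}.$$

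**Registers.** Consider a hop $i$ with $s<i<t$. Let $I=J_0\supset J_1\supset\dots\supset J_m=\{i+1\}$ be the dyadic blocks containing layer $i+1$.

For coordinate $k$, let $\nu_k$ be the number of leading ones in $\xi_{k,J_1},\dots,\xi_{k,J_m}$. If $J_{j+1}$ is the right half of $J_j$ and $J'$ is the left half, let
$$z_{k,j}=\xi_{k,J'}X_k(J')/|J'|^\alpha\in\mathbb Z.$$
In all other cases, let $z_{k,j}=0$. The registers on hop $i$ are $\nu_k$ and $z_{k,0},\dots,z_{k,\nu_k}$.

Node $i+1$ can update them as follows.

1. If $\nu_k=m$, it computes $X_k(J_m)$ from its own layer.
2. Working upward, it evaluates (1) for each non-singleton $J_j$ with $j\le\nu_k$ that ends at layer $i+1$. The left half's contribution is in a register. The right half has either just been computed or has a zero coin.
3. If $i+1<t$, let $J_{j_0}$ be the smallest block containing both $i+1$ and $i+2$. If $\nu_k<j_0$, nothing changes. Otherwise, the node stores the contribution of the left half of $J_{j_0}$, clears the deeper registers, and draws the coins of the blocks that start at layer $i+2$.

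The first node of $I$ starts with zero registers and draws its own coins. On hop $t$, we send $\nu_k=0$ and $z_{k,0}=X_k(I)/|I|^\alpha$. If $t>L$, the last node simulates the remaining zero layers.

### Part C: Message Lengths

Encode $\nu_k$ in unary, and each $z_{k,j}$ by a sign bit and the Elias gamma code of $|z_{k,j}|+1$. Coordinate $k$ then uses at most
$$\Lambda_k=\sum_{j=0}^{\nu_k}\big(3+2\log(1+|z_{k,j}|)\big)$$
bits.

**Lemma 4.** *There is a constant $C_2$ such that, on each hop and for every anchor, $\Pr(\sum_k\Lambda_k>C_2d)\le2^{-cd/\log(2d)}$.*

*Proof.* Given the anchor, the variables $\nu_k$ and $z_{k,j}$ are mutually independent, since they depend on disjoint sets of coins and roundings. Moreover, $\Pr(\nu_k\ge n)\le\phi^n$. Let $m_{k,j}=\mathbb Ez_{k,j}^2$. By (3), $\sum_km_{k,j}\le\Gamma d$ for every $j$.

Choose $\varepsilon\in(0,1)$ so that $(16(1+\Gamma d))^\varepsilon=\phi^{-1/2}$. Then $\varepsilon\ge c/\log(2d)$. Let $W_{k,j}=(8(1+|z_{k,j}|)^2)^\varepsilon$. By Jensen's and Bernoulli's inequalities,
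$$\mathbb EW_{k,j}\le\big(16(1+m_{k,j})\big)^\varepsilon\le\min\big\{\phi^{-1/2},\ 1+16\varepsilon(1+m_{k,j})\big\}.$$
Telescoping the product gives
$$2^{\varepsilon\Lambda_k}=1+\sum_{n\le\nu_k}(W_{k,n}-1)\prod_{j<n}W_{k,j}.$$
Therefore
$$\mathbb E2^{\varepsilon\Lambda_k}\le1+16\varepsilon\sum_{n\ge0}\phi^{n/2}(1+m_{k,n}).$$
Multiplying over $k$ yields $\mathbb E2^{\varepsilon\sum_k\Lambda_k}\le e^{\varepsilon C'd}$, where $C'=16(1+\Gamma)/(1-\sqrt\phi)$. With $C_2=2C'+1$, Markov's inequality bounds the probability by $2^{-\varepsilon d}$. ∎

Set the register budget to $C_2d$, and fix
$$R=2+2C_1,\qquad\kappa=R+C_2+4.$$

A vector $a\in\delta\mathbb Z^d$ with $\delta\le1$ and $\|a\|\le R$ can be sent in $d(\log(1/\delta)+R+3)$ bits. For each coordinate, send its sign, the lowest $\lceil\log(1/\delta)\rceil$ bits of $|a_k|/\delta$, and the remaining quotient in unary. The quotient is at most $|a_k|$.

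If layer $i$ lies in a frozen block $I$, then $|I|^\alpha\ge\delta_i$ by maximality. Each frozen block also has a *witness*, namely a hop $i$ that generated it in step 2. The witness satisfies $|I|^\alpha<2\delta_i\le1$.

Hence hop $i$ always carries a rounded vector whose step lies in $[\delta_i,1]$. Together with the registers and one flag bit, its message has length at most
$$d(b_i-\kappa+R+3)+C_2d+1\le b_id.$$

### Part D: Bounding the Distortion

By Lemma 2, $\|x_L\|\le1+C_1$. If step 1 outputs zero, then $\mathcal P\ge4^{-\kappa-1}$ and the theorem holds. Assume from now on that it does not.

We first show that
$$\sum_{I\text{ frozen}}|I|^{2\alpha}+\sum_{i\text{ outside frozen blocks}}\delta_i^2\le C\mathcal P.\tag{4}$$
The hops in the second sum have $r_i\le1/L$. Their intervals $B_i$ are disjoint, so this sum is at most $4^\kappa\mathcal P$.

For the first sum, choose one witness per block. Scan the witnesses in order of decreasing $r_i$, keeping those whose intervals are disjoint from the ones already kept. Every witness $i$ can be charged to a kept witness $n$ with
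$$r_i\le r_n,\qquad|p_i-p_n|\le r_n.\tag{5}$$
The blocks charged to $n$ are disjoint and lie within distance $Cr_n$ of $p_n$. Since $2\alpha\ge1$, their contribution is at most $(\sum|I|)^{2\alpha}\le Cr_n^{2\alpha}=C4^{-b_n}$. Summing over $n$ proves (4).

Now define an auxiliary process $(y_i)$. It follows the exact layers, with the following perturbations.

- Each rounding in step 3, and each rounding of an anchor, adds its rounding error.
- At the end of a frozen block $I=(s,t]$, truncated at layer $L$, the state moves from $\Phi_{s,t}(a)$ to $a+X(I)$. This change is the sum of $X(I)-F_I(a)$ and $a+F_I(a)-\Phi_{s,t}(a)$.
- Once a rounded vector has norm above $R$, all later perturbations are switched off.

The process ignores register overflows. In its filtration, $X(I)$ is revealed at the end of $I$. By (3), $X(I)-F_I(a)$ is a martingale difference with second moment at most $\Gamma|I|^{2\alpha}$. By Lemma 2, the other term has norm at most $C_1|I|^{2\alpha}$.

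Lemma 3 therefore applies with $\Omega\le C\mathcal P$, by (4). Since $\mathcal P\le2$,
$$\mathbb E\|y_L-x_L\|^2\le C\mathcal P.$$

If no abort occurs, the algorithm outputs $y_L$. If a rounded vector has norm above $R$, then $\|y_L\|>R-C_1$, so $\|y_L-x_L\|>1$. This event has probability at most $C\mathcal P$. By Lemma 4 and Assumption 3, a register overflow has probability at most
$$L\,2^{-cd/\log(2d)}\le4^{-b_{\min}}\le\mathcal P.$$
An abort costs at most $(1+C_1)^2$. Adding the three contributions proves the theorem. ∎

## B Proofs of Theorems 2 and 3

### Part A: An Inequality for Cascades

Let $h$ denote differential entropy in nats, and let $Z$ be a standard Gaussian vector independent of everything else. The next lemma uses a standard convexity property of Gaussian mixtures.

**Lemma 5.** *If $Y$ is square integrable, $\mathbb E[Y\mid U]=U$ and $t>0$, then*
$$h(Y+\sqrt tZ)\le h(U+\sqrt tZ)+\frac d{2t}\,\mathbb E\|Y-U\|^2.$$

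*Proof.* Let $g$ be the density of $U+\sqrt tZ$. The function $\psi(x)=\ln g(x)+d\|x\|^2/(2t)$ is the logarithm of a Laplace transform, so it is convex. It also has at most quadratic growth. Jensen's inequality given $(U,Z)$ yields $\mathbb E\psi(Y+\sqrt tZ)\ge\mathbb E\psi(U+\sqrt tZ)$. Hence
$$h(Y+\sqrt tZ)\le-\mathbb E\ln g(Y+\sqrt tZ)\le h(U+\sqrt tZ)+\frac d{2t}\big(\mathbb E\|Y\|^2-\mathbb E\|U\|^2\big).$$
The last difference equals $\mathbb E\|Y-U\|^2$. ∎

**Lemma 6.** *Let $V_n\sim\mathcal N(0,\sigma_n^2I)$, $n=1,\dots,N$, be independent, with $\sigma_n>0$. Let $M_0$ be constant, and let $M_n$ be a function of $(M_{n-1},V_n)$ taking at most $2^{b_nd}$ values. Put $t_{i,n}=\sum_{i<j\le n}\sigma_j^2$. Then the least mean-square error in estimating $V_1+\dots+V_N$ from $M_N$ is $\mathcal E=\sum_n\epsilon_n$, for numbers $\epsilon_n$ satisfying*
$$\epsilon_n\ge\sigma_1^2\,4^{-b_n}\exp\Big(-\sum_{1\le i<n}\frac{\epsilon_i}{t_{i,n}}\Big).\tag{6}$$

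*Proof.* Define
$$S_n=\sum_{j\le n}V_j,\qquad U_n=\mathbb E[S_n\mid M_n],\qquad Y_n=U_{n-1}+V_n,\qquad\epsilon_n=\mathbb E\|Y_n-U_n\|^2.$$
Then $Y_n=\mathbb E[S_n\mid M_{n-1},V_n]$ and $U_n=\mathbb E[Y_n\mid M_n]$. As in [7], orthogonality gives
$$\mathbb E\|S_n-U_n\|^2=\mathbb E\|S_{n-1}-U_{n-1}\|^2+\epsilon_n.$$
This proves the formula for $\mathcal E$.

Fix $n$, and set $H_i=h(U_i+\sqrt{t_{i,n}}Z)$ for $0\le i<n$. Then $H_{n-1}=h(Y_n)$ and $H_0\ge\frac d2\ln(2\pi e\sigma_1^2)$. Since $V_i$ is independent of $U_{i-1}$, Lemma 5 gives, for $1\le i<n$,
$$H_{i-1}=h(Y_i+\sqrt{t_{i,n}}Z)\le H_i+\frac{d\,\epsilon_i}{2t_{i,n}}.$$
On the other hand, Gaussian vectors maximize entropy for a given second moment, so
$$h(Y_n)\le b_nd\ln2+h(Y_n-U_n\mid M_n)\le b_nd\ln2+\tfrac d2\ln(2\pi e\,\epsilon_n).$$
Combining these inequalities proves (6). ∎

### Part B: Choosing the Hops

For equally spaced hops, the sum of $1/t_{i,n}$ over $n$ is harmonic, and (6) loses a logarithm. We avoid this loss by leaving gaps at all scales.

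**Lemma 7.** *Let $\alpha\in(1/2,1]$. Give each interval of length $r$ the weight $r^{2\alpha}$. Every finite family of disjoint intervals with total weight $W_0$ has a subfamily of weight at least $W_0/4$ whose centers $q_1<\dots<q_N$ and lengths $r_n$ satisfy*
$$\sum_{n>i}\frac{r_n^{2\alpha}}{T_{i,n}}\le C_0\quad\text{for all }i,\qquad\text{where }T_{i,n}=\sum_{i<j\le n}(q_j-q_{j-1})^{2\alpha}.$$
*The constant $C_0\ge e$ depends only on $\alpha$.*

*Proof.* Consider a subfamily $Q$ with at least two members. Let $\mu$ be its weight, let $\lambda$ be the distance between its extreme centers, and put $\varrho=(\mu/\lambda^{2\alpha})^{1/3}$. Disjointness gives $\sum_Qr_n\le2\lambda$. Hence $\mu\le4\lambda^{2\alpha}$ and $\varrho\le2$.

Let $A\ge1$ be a constant to be fixed below. Divide the middle third of the span of $Q$ into $\lceil2A/\varrho\rceil$ equal open pieces. Choose a piece whose centers have the least total weight, and delete those members. Starting from the whole family, repeat this on the two subfamilies that remain on either side of the chosen piece.

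The step at $Q$ deletes weight at most $\mu\varrho/(2A)$. It leaves a gap, free of surviving centers, of length $g\ge\lambda\varrho/(6A+6)$. Consequently,
$$\mu/g^{2\alpha}\le(6A+6)^2\varrho^{3-2\alpha}\le2(6A+6)^2\varrho.\tag{7}$$

By Hölder's inequality, $\mu^{4/3}\le(\sum_Qr_n)^{1/3}\sum_Qr_n^{(8\alpha-1)/3}$. Therefore
$$\mu\varrho\le2^{1/3}\sum_{n\in Q}r_n^{2\alpha}\,(r_n/\lambda)^{(2\alpha-1)/3}.$$
The subfamilies that contain a given member $n$ form a chain. Their spans are at least $r_n/2$, and shrink by a factor of at least $3/2$ at each step. Summing the geometric series gives
$$\sum_Q\mu(Q)\varrho(Q)\le AW_0,\qquad A=\frac{2^{2/3}}{1-(2/3)^{(2\alpha-1)/3}}.$$
This fixes $A$, and shows that the recursion deletes weight at most $W_0/2$.

Next, delete every member $i$ with $\sum_{Q\ni i}\varrho(Q)>4A$. By the last display and Markov's inequality, this removes weight at most $W_0/4$.

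Any two survivors $i<n$ were separated at a unique step $Q$. The gap of that step lies between them, so $T_{i,n}\ge g(Q)^{2\alpha}$. Grouping the terms by $Q$ and using (7),
$$\sum_{n>i}\frac{r_n^{2\alpha}}{T_{i,n}}\le\sum_{Q\ni i}\frac{\mu(Q)}{g(Q)^{2\alpha}}\le8A(6A+6)^2.\qquad∎$$

### Part C: A Hard Model

Let $\alpha\in[1/2,1]$. Fix hops $i_1<\dots<i_N$ with finite rates and positions $q_n=i_n/L$.

Choose a smooth function $\chi(x)=\chi_0(\|x\|^2)$ with values in $[0,1]$, equal to $1$ for $\|x\|\le1/8$ and to $0$ for $\|x\|\ge1/5$. Its first two derivatives are bounded in the norm $\|\cdot\|$ by an absolute constant $C_\chi\ge1$. Set
$$c_0=\frac1{32C_\chi},\qquad\sigma_1=c_0,\qquad\sigma_n=c_0(q_n-q_{n-1})^\alpha\quad(n\ge2).$$

By Hoeffding's inequality and greedy packing, there are $\lceil e^{d/8}\rceil$ points $o_j\in\{\pm\frac12\}^d$ at mutual distance at least $1/2$. The closed balls of radius $1/5$ around them are disjoint.

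For each $j$, draw independent vectors $V_n^j\sim\mathcal N(0,\sigma_n^2I)$, $2\le n\le N$. We call them *row $j$*. Let $v_i^j=V_n^j/(i_n-i_{n-1})$ for $i_{n-1}<i\le i_n$, and let $v_i^j=0$ for all other layers. Define
$$f_i(x)=\sum_j\chi(x-o_j)\,v_i^j.$$
The input is $x_0=o_{j^*}+V_1$, where $j^*$ is uniform and $V_1\sim\mathcal N(0,\sigma_1^2I)$. All these choices are independent. Write $S=V_1+\sum_{n\ge2}V_n^{j^*}$.

**Validity.** Suppose that the layers $(s,t]$ cover a fraction $\theta_n$ of the $n$-th group. Then $\sum_{s<i\le t}v_i^j$ is Gaussian, with per-coordinate variance
$$c_0^2\sum_n\theta_n^2(q_n-q_{n-1})^{2\alpha}\le c_0^2\sum_n\big(\theta_n(q_n-q_{n-1})\big)^{2\alpha}\le c_0^2\ell_{s,t}^{2\alpha}.$$
Let $\mathcal G$ be the event that all these sums, for all rows, have norm at most $2c_0\ell_{s,t}^\alpha$, and that $\|V_1\|\le2c_0$. Since $\Pr(\|Z\|>2)\le e^{-d/2}$, a union bound gives $\Pr(\mathcal G^c)\le3L^2e^{-3d/8}$.

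On $\mathcal G$, the model satisfies Assumptions 1 and 2(a), and $\|x_0\|\le1$. The trajectory stays within $4c_0\le1/8$ of $o_{j^*}$. Hence $x_L=o_{j^*}+S$ and $\|x_L\|\le1$.

**Reduction to a cascade.** Take any code with worst-case distortion $D$. Extend its rules arbitrarily to models and inputs outside the class, keeping the bit and calibration budgets. Project its output onto the unit ball, which cannot increase the error on $\mathcal G$.

Each calibration point lies in at most one of the balls, and $j^*$ is independent of the calibration. So, with probability at least $1/2$, ball $j^*$ is never probed.

Condition on $j^*$, on the other rows, and on all randomness of the code. These determine whether ball $j^*$ is probed, because no answer before the first such probe involves row $j^*$. If it is not probed, the calibration record is fixed, while $V_1$ and row $j^*$ keep their original distribution. In that case:

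- the message on hop $i_1$ is a function of $V_1$;
- the message on hop $i_n$ is a function of the message on hop $i_{n-1}$ and of $V_n^{j^*}$;
- the output is a function of the message on hop $i_N$.

This is the setting of Lemma 6. Let $\mathcal E_0$ be any lower bound on $\mathcal E$ that holds for all such cascades. Then $\mathbb E\|\hat x-o_{j^*}-S\|^2\ge\mathcal E_0/2$.

The event $\mathcal G$ contributes at most $D$ to this expectation. The error has a bounded fourth moment, so by Cauchy–Schwarz $\mathcal G^c$ contributes at most $CLe^{-3d/16}$, with $C$ absolute. Thus
$$D\ge\mathcal E_0/2-CLe^{-3d/16}.\tag{8}$$
Without calibration, the same argument works with a single row and $\chi\equiv1$, that is, with constant $f_i$.

### Part D: Proof of Theorem 2

Take a packing that attains $\mathcal P$, apply Lemma 7, and use the surviving hops in Part C. Index them by $n$. Their total weight $W=\sum_n4^{-b_n}$ is at least $\mathcal P/4$, and $t_{i,n}=c_0^2T_{i,n}$.

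Sum (6) over $n$ and apply Jensen's inequality with weights $4^{-b_n}/W$:
$$\mathcal E\ge c_0^2W\exp\Big(-\frac1{c_0^2W}\sum_i\epsilon_i\sum_{n>i}\frac{4^{-b_n}}{T_{i,n}}\Big)\ge c_0^2W\exp\Big(-\frac{C_0\,\mathcal E}{c_0^2W}\Big).$$
So $x=\mathcal E/(c_0^2W)$ satisfies $x\ge e^{-C_0x}$. Since $C_0\ge e$, this forces $x\ge1/C_0$.

We may therefore take $\mathcal E_0=c_0^2\mathcal P/(4C_0)$. By Assumption 3 and $\mathcal P\ge4^{-b_{\min}}$, the last term of (8) is at most $\mathcal E_0/4$. Hence $D\ge c\,\mathcal P$. ∎

### Part E: Proof of Theorem 3

The class of models grows as $\alpha$ decreases, so it suffices to treat $\alpha=1/2$. Use all $N=L-1$ hops in Part C. Then $t_{i,n}=c_0^2(n-i)/L$ and $4^{-b_n}\ge L^{-1/2}$.

Put $x=\mathcal E/c_0^2$. Sum (6), apply Jensen's inequality with equal weights, and use $L\le2N$:
$$x\ge NL^{-1/2}\exp\big(-2x(1+\ln N)\big).$$
If $x\le1/8$, the right side is at least
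$$e^{-1/4}N^{3/4}L^{-1/2}\ge e^{-1/4}2^{-3/4}>1/8,$$
which is a contradiction. So we may take $\mathcal E_0=c_0^2/8$. Inequality (8) and the condition $d\ge C\log L$ complete the proof. ∎

## C Proofs of Corollaries 1 and 2

**Corollary 1.** Let $r=2^{-b/\alpha}\le1$. The largest packing takes every $\lceil rL\rceil$-th hop, so it has $\lceil(L-1)/\lceil rL\rceil\rceil$ members. This number lies between $\frac14\min\{L,1/r\}$ and $2\min\{L,1/r\}$. Multiply by $4^{-b}$ and apply Theorems 1 and 2. ∎

**Corollary 2.** Each $r_i^{2\alpha-1}=2^{-(2-1/\alpha)b_i}$ is convex and decreasing in $b_i$. Taking positive parts, maxima and integrals preserves convexity and monotonicity.

On $B_i$, the integrand is at least $(1-2^{1-2\alpha})r_i^{2\alpha-1}$. Integrating over an optimal packing gives the lower bound.

For the upper bound, apply the greedy selection leading to (5) to all hops with finite rates. The terms charged to a kept hop $n$ are at most $r_n^{2\alpha-1}$, and they vanish outside distance $2r_n$ of $p_n$. Hence $\Psi\le\sum_n4r_n^{2\alpha}\le4\mathcal P$. ∎
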